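# Exact Performance Limits of Passive Inverters with Bounded Voltage in Islanded AC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium-independent passivity (EIP) of the distributed generation units (DGUs) allows an islanded AC microgrid (ImG) to be assembled in a plug-and-play manner. This paper determines what that property costs in voltage quality when the inverter voltage is confined to a compact convex set. We use the averaged *dq* model with an RLC filter whose capacitor is lossless, require passivity for port signals of all sizes, and admit arbitrary well-posed controllers.

A load-current step then makes the voltage of a stand-alone EIP DGU drop, in the direction of the step, by at least $\sqrt{L/(C(1+\omega^2LC))}$ volts per ampere. For typical filters this is essentially the sag of the uncontrolled filter. The bound is independent of the size of the voltage limit and holds even for steps that never reach it. Without the limit, or without EIP, the small-step sag per ampere can be made arbitrarily small. A corresponding bound holds at a DGU inside a network of passive nodes. Furthermore, the worst-case ratio of the steady-state voltage error to the physically unavoidable error is at least $\sqrt{1+(\omega L/R)^2}$.

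An explicit family of EIP controllers, based on the exact filter impedance, attains the steady-state bound and approaches the sag bound for small steps in a prescribed direction. Finally, a passivating linear controller has a continuous, finite-dimensional anti-windup extension that is EIP if and only if it has no direct feedthrough from the measured voltage.

## I. Introduction

In an ImG, voltage and frequency are formed by DGUs, each consisting of a voltage source inverter (VSI) and an RLC filter. As units come and go, stability has to follow from conditions that each unit can meet on its own. Strehle, Nahata, Malan, Hohmann, and Ferrari-Trecate [1] showed that EIP is such a condition and gave controllers with integral action that satisfy it. Related decentralized conditions are developed in [2]–[4].

For an unconstrained VSI, EIP does not limit voltage quality. The port-Hamiltonian controller of [1] has no steady-state error, and a large integral gain makes its load-step sag as small as desired (Remark 1). A real VSI produces bounded voltages. Saturation is treated in [1, Prop. 4] by holding the input constant at its limits, in which case the DGU is again EIP. That argument does not cover a loop that moves into and out of saturation. We therefore ask: *how well can a DGU regulate its voltage if the whole closed loop, including the limit, has to be EIP?*

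Earlier work near this question falls into two groups. The first constructs bounded passivity-based controllers, using an inner-product recovery block [5], monotone transformations of a PID law [6], saturated energy shaping [7], or, for DC microgrids, anti-windup with sector bounds and matrix inequalities [8]. These results give sufficient conditions and do not bound what other controllers can achieve.

The second group derives limitations. In robotics, passivity restricts the apparent inertia under force feedback [9], [10]. Closest to our work, a series elastic actuator cannot passively appear stiffer than its spring [11]. Relative-degree obstructions to the passivity of inverter models are studied in [12]. These limitations come from dynamics between the actuator and the port. In the DGU of [1], the actuator drives the inductor directly, and the unconstrained model has no such limitation. Saturation by itself gives the familiar slew-rate bounds on converter transients [13], but for an ideal capacitor these are quadratic in the step and vanish as the limit grows. To our knowledge, the joint effect of EIP and a voltage limit has not been determined.

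We make four contributions, all for the model of [1] and its global notion of EIP.

*First*, we show that a DGU with bounded VSI voltage is passive exactly when the VSI together with the filter resistor is passive. The controller thus cannot use the energy of the filter inductor to cover its own activity (Theorem 1).

*Second*, we derive a lower bound on the sag after a local current or admittance step, valid in any topology with passive nodes (Theorem 2). We also bound the steady-state error under overload from below (Theorem 3).

*Third*, we construct EIP controllers which show that, for a stand-alone DGU, both constants are exact (Theorem 4).

*Fourth*, we characterize the passivating linear controllers that a continuous, finite-dimensional anti-windup scheme can keep EIP (Theorem 5). The port-Hamiltonian tuning simulated in [1] is not among them.

### A. Preliminaries and notation

*1) Vectors and sets:* All *dq* quantities lie in $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The identity is $\mathbf 1$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. A star marks a set point, a bar an equilibrium value, and a tilde the deviation from it. The normal cone of a closed convex set $\mathcal U$ at $u\in\mathcal U$ is
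$$N_{\mathcal U}(u)=\{n:\langle n,u'-u\rangle\le0\ \ \forall u'\in\mathcal U\}.$$
It is monotone: $\langle n_1-n_2,u_1-u_2\rangle\ge0$ whenever $n_k\in N_{\mathcal U}(u_k)$. The theorem on coercive variational inequalities [14, Ch. II], applied to $M^{-1}$, gives the following.

**Lemma 1.** Let $\mathcal U$ be nonempty, closed, and convex, and let $M+M^\top\succ0$. For every $w$ there is exactly one pair $(u,n)$ with
$$u+Mn=w,\qquad u\in\mathcal U,\qquad n\in N_{\mathcal U}(u).\tag{1}$$
The pair is Lipschitz in $w$ and equals $(w,0)$ if $w\in\mathcal U$.

*2) Positive real matrices:* We use the following facts on real rational matrices [15]. The transfer matrix of a passive linear system is positive real (PR). This property is preserved by inversion, by adding a constant skew-symmetric matrix, and by removing the pole at infinity. A minimal realization $\dot\xi=A_v\xi+B_vc$, $y=C_v\xi+D_vc$ of a proper PR matrix has $D_v+D_v^\top\succeq0$ and admits $P\succ0$ with $\frac{d}{dt}\frac12\xi^\top P\xi\le\langle y,c\rangle$.

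*3) Equilibrium-independent passivity* [16], [1, Def. 1]: A system with state $x$, input $d$, and output $V$ is *EIP* if each equilibrium $(\bar x,\bar d,\bar V)$ has a storage function $S\ge0$, with $S(\bar x)=0$, such that all trajectories satisfy
$$S(x(T))-S(x(0))\le\int_0^T\langle\tilde V,\tilde d\rangle\,dt.\tag{2}$$
Our lower bounds use only two consequences of (2). First, the system is *passive at* each equilibrium, meaning that all trajectories starting there satisfy
$$\int_0^T\langle\tilde V,\tilde d\rangle\,dt\ge0.\tag{3}$$
Second, applying (2) to a constant trajectory shows, as in [16], that any two equilibria satisfy
$$\langle\bar V_1-\bar V_2,\bar d_1-\bar d_2\rangle\ge0.\tag{4}$$

## II. Modeling and Problem Formulation

### A. Islanded AC Microgrid Model

As in [1], signals are balanced and expressed in a common frame rotating at $\omega>0$. A DGU with filter current $I$, node voltage $V$, VSI voltage $u$, and externally injected current $d$ obeys
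$$L\dot I=-ZI-V+u,\tag{5a}$$
$$C\dot V=-\omega CJV+I+d.\tag{5b}$$
Here $R,L,C>0$ and $Z=R\mathbf 1+\omega LJ$. We write $|Z|=\sqrt{R^2+\omega^2L^2}$, so that $|Z^\top n|=|Z||n|$ and $\langle Z^\top n,n\rangle=R|n|^2$.

A line $l$ from node $k$ to node $m$ obeys
$$L_l\dot I_l=-(R_l\mathbf 1+\omega L_lJ)I_l+V_k-V_m,\tag{6}$$
with $R_l,L_l>0$. Its capacitances are lumped into the nodes.

**Assumption 1.** The VSI voltage is measurable and takes values in a compact convex set $\mathcal U$ with nonempty interior.

This covers the box used in [1] as well as a limit on the amplitude.

**Assumption 2.** The controller is a time-invariant dynamical system, and the closed loop is well posed in the following sense. Every trajectory on $[0,T]$ can be continued with any prescribed Lipschitz voltage waveform that starts from $V(T)$. The input $d$ is then given by (5b).

The controller may be nonlinear, discontinuous, or infinite-dimensional, and it may measure $I$, $V$, and $d$. Both assumptions hold throughout, except where the VSI is called unconstrained.

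### B. Problem Formulation

Fix a set point $(V^*,I^*)$ with $u^*=V^*+ZI^*$ in the interior of $\mathcal U$. We compare controllers that have an equilibrium at this set point by means of two indices.

For the first, start at that equilibrium and draw an additional load current, so that $\tilde d=-\delta a$ with $|a|=1$ and $\delta>0$. The *sag* is $p(t)=-\langle a,\tilde V(t)\rangle$. If $a$ points along $V^*$, this is the drop in voltage amplitude, to first order. The small-step sag per ampere is
$$\Sigma(a)=\limsup_{\delta\downarrow0}\ \sup_{t\ge0}\ p(t)/\delta,\tag{7}$$
where the supremum is taken as infinite if the response does not exist for all $t$.

For the second, note that holding $V^*$ at a steady current $\bar I$ requires the VSI voltage $w=V^*+Z\bar I$. Since $\bar u=w+(\bar V-V^*)\in\mathcal U$, an error of $\operatorname{dist}(w,\mathcal U)$ is unavoidable. The *overload ratio* $\Gamma$ is the least constant such that
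$$|\bar V-V^*|\le\Gamma\operatorname{dist}(w,\mathcal U)\quad\text{at all equilibria}.\tag{8}$$
We put $\Gamma=\infty$ if there is no such constant, or if the values of $w$ at equilibria do not cover a neighborhood of $\mathcal U$. A finite $\Gamma$ implies exact regulation whenever exact regulation is physically possible.

**Problem 1.** Find the infima of $\Sigma(a)$ and $\Gamma$ over all controllers that render the DGU EIP.

**Remark 1.** Neither requirement is restrictive alone. With $\nu_{11}=\nu_{22}=1$, damping $\alpha<0$, and integral gain $k>0$, the unconstrained port-Hamiltonian loop of [1] can be written as
$$L(\dot I-\dot\xi)=\alpha(I-\xi)-\tilde V,\qquad\dot\xi=-k\tilde V.$$
It is EIP with storage $\frac12(C|\tilde V|^2+L|I-\xi|^2+|\tilde\xi|^2/k)$. Relative to the equilibrium after the step, the initial storage is $\delta^2/(2k)$. Hence $\Sigma(a)\le1/\sqrt{kC}$, which tends to zero as $k\to\infty$.

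Projecting this law onto $\mathcal U$ gives a bounded controller with the same $\Sigma(a)$, because small steps do not reach the limit. Likewise, projecting $V^*+ZI$ onto $\mathcal U$ gives a bounded controller with $\Gamma=1$.

## III. Control Design

This section provides the upper bounds for Problem 1. The controller emulates a virtual impedance in series with $L$ and enforces the limit through a normal-cone multiplier. Normal-cone loops are a known device [17], [18]. Here the multiplier enters both the virtual current and the voltage, so that it can only dissipate incremental energy.

### A. A Bounded Virtual-Impedance Controller

Let $Z_v(s)$ be a proper PR $2\times2$ matrix with minimal realization $(A_v,B_v,C_v,D_v)$. Consider
$$\dot\xi=A_v\xi+B_vc,\qquad y=C_v\xi+D_vc,\qquad c=I-I^*+n,\tag{9a}$$
$$u=V^*+ZI-y-Z^\top n,\qquad u\in\mathcal U,\quad n\in N_{\mathcal U}(u).\tag{9b}$$

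**Proposition 1.** The closed loop (5), (9) is a globally Lipschitz differential equation. It is EIP with a positive definite storage function.

*Proof:* Equation (9b) has the form (1) with $M=Z^\top+D_v$ and right-hand side $V^*+ZI-C_v\xi-D_v(I-I^*)$. Since $M+M^\top\succeq2R\mathbf 1$, Lemma 1 makes $(u,n)$ a Lipschitz function of $(I,\xi)$. Substitution into (5a) gives
$$L\dot I=V^*-V-y-Z^\top n.\tag{10}$$
Let $\Delta$ denote the difference between two trajectories, and put
$$S=\tfrac12\left(C|\Delta V|^2+L|\Delta I|^2+\Delta\xi^\top P\Delta\xi\right).\tag{11}$$
By (5b), (10), and (9),
$$\begin{aligned}\dot S-\langle\Delta V,\Delta d\rangle&\le-\langle\Delta I,\Delta y+Z^\top\Delta n\rangle+\langle\Delta y,\Delta I+\Delta n\rangle\\&=-\langle Z\Delta I-\Delta y,\Delta n\rangle\\&=-\langle\Delta u,\Delta n\rangle-R|\Delta n|^2\le0.\end{aligned}$$
Taking one of the trajectories constant gives (2). ∎

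These DGUs therefore meet the hypothesis of the modular stability result [1, Lemma 2].

### B. Achieved Performance

Define
$$Z_*=\sqrt{\frac{L}{C(1+\omega^2LC)}}.\tag{12}$$

**Proposition 2.** Controller (9) has the following properties.

1. If $Z_v(0)=0$, then $\Gamma\le|Z|/R$.
2. If $Z_v(s)=\dfrac{s}{\varepsilon(s+\omega)}(Ja)(Ja)^\top$ with $\varepsilon>0$, then $\limsup_{\varepsilon\downarrow0}\Sigma(a)\le Z_*$.
3. If $Z_v(s)=\dfrac{sL_vR_v}{sL_v+R_v}\mathbf 1$ with $L_v,R_v>0$, then every step with $u^*+\delta Za\in\mathcal U$ gives $|\tilde V(t)|\le\delta\sqrt{(L+L_v)/C}$ for all $t$. This holds even if the transient saturates.

*Proof:* 1) Since $Z_v$ has no pole at zero, $A_v$ is invertible, and $\bar y=Z_v(0)\bar c=0$ at every equilibrium. By (9b) and (10), the equilibria are described by
$$\bar u+Z^\top\bar n=w,\qquad\bar n\in N_{\mathcal U}(\bar u),\qquad\bar V-V^*=-Z^\top\bar n.$$
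By Lemma 1, there is one for every $w$. For all $u'\in\mathcal U$,
$$|\bar n||w-u'|\ge\langle\bar n,w-u'\rangle\ge\langle\bar n,w-\bar u\rangle=R|\bar n|^2.$$
Thus $|\bar V-V^*|=|Z||\bar n|\le(|Z|/R)\operatorname{dist}(w,\mathcal U)$.

2) Fix $\varepsilon$. The linear loop obtained by setting $n=0$ has an equilibrium for the new load, and it has the storage (11). Its response is therefore $O(\delta)$, uniformly in $t$. For small $\delta$ its input stays in $\mathcal U$, so it is the actual response.

Write $\tilde V=-pa-rJa$ and $\tilde I=i_1a+i_2Ja$. The Laplace transforms satisfy
$$sC\hat p=\delta/s+\omega C\hat r-\hat i_1,\qquad sC\hat r=-\omega C\hat p-\hat i_2,$$
$$sL\hat i_1=\hat p,\qquad s\mu\,\hat i_2=\varepsilon(s+\omega)\hat r,$$
where $\mu=1+\varepsilon L(s+\omega)$. With $1/\Lambda=1/L+\omega^2C$, elimination yields
$$\frac{\hat p}{\delta}=\frac{Cs^2\mu+\varepsilon(s+\omega)}{Cs^2\mu\,(Cs^2+1/\Lambda)+\varepsilon(s+\omega)(Cs^2+1/L)}.$$
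For small $\varepsilon$ the denominator has five simple roots, which behave as follows as $\varepsilon\to0$.

- Two tend to $\pm j/\sqrt{\Lambda C}$. Their residues tend to those of $1/(Cs^2+1/\Lambda)$, namely $\mp\frac j2\sqrt{\Lambda/C}$.
- Two are asymptotic to $\pm j\sqrt{\varepsilon\omega\Lambda/(LC)}$. There the numerator is $O(\varepsilon)$ and the derivative of the denominator is asymptotic to $2Cs/\Lambda$, so the residues are $O(\sqrt\varepsilon)$.
- One tends to infinity. The relative degree is two, so the five residues sum to zero and this one tends to zero.

Since $p$ is bounded, every root with a nonzero residue lies in the closed left half-plane. Hence $\Sigma(a)$ is at most the sum of the moduli of the residues. This sum tends to $\sqrt{\Lambda/C}=Z_*$.

3) Use the realization $L_v\dot\xi=y=R_v(c-\xi)$, for which $P=L_v\mathbf 1$. The equilibria before and after the step both have $V=V^*$ and $n=0$, and they differ by $\delta a$ in $I$ and in $\xi$. Relative to the second one, (11) starts at $\frac12(L+L_v)\delta^2$ and does not increase. ∎

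## IV. Modular Performance Analysis

We now turn to bounds that hold for all controllers. Section IV-A treats the energy balance of one DGU. Sections IV-B and IV-C bound the two indices, Section IV-D solves Problem 1, and Section IV-E treats anti-windup.

### A. Passivity of a DGU with Bounded Voltage

For a trajectory that starts at an equilibrium, let
$$W(T)=-\int_0^T\langle\tilde V,\tilde I\rangle\,dt$$
be the shifted energy that has entered the inductor branch. Equations (5b) and (5a) give
$$\int_0^T\langle\tilde V,\tilde d\rangle\,dt=\tfrac C2|\tilde V(T)|^2+W(T),\tag{13}$$
$$W(T)=\tfrac L2|\tilde I(T)|^2+\int_0^T\left(R|\tilde I|^2-\langle\tilde u,\tilde I\rangle\right)dt.\tag{14}$$
The next lemma estimates the available storage, in the sense of Willems [19]. The network discharges the inductor with a voltage pulse that a bounded VSI cannot counteract. Put $h=\max_{u\in\mathcal U}|u-\bar u|$.

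**Lemma 2.** Let $E>0$. Suppose that (3) holds for all trajectories from the equilibrium along which $|\tilde V|\le E$. Then these trajectories satisfy
$$W(T)\ge\frac{E}{E+h+R|\tilde I(T)|}\cdot\frac L2|\tilde I(T)|^2.\tag{15}$$

*Proof:* Let $\sigma_0=|\tilde I(T)|$ and suppose first that $\sigma_0>0$. Define
$$A=E+h+R\sigma_0,\qquad\tau=\frac{L\sigma_0}{A},\qquad m(t)=e^{-\omega J(t-T)}\frac{\tilde I(T)}{\sigma_0}.$$
For $0<\varepsilon<\tau$, use Assumption 2 to continue the trajectory with $\tilde V=Em(t)$ on $[T+\varepsilon,T+\tau]$ and $\tilde V(T+\tau+\varepsilon)=0$. Interpolate linearly on the two remaining intervals of length $\varepsilon$. Then $|\tilde V|\le E$ throughout, and $\tilde I$ is bounded independently of $\varepsilon$.

The rotation of $m$ cancels the term $\omega LJ$ in (5a). Hence $\sigma=\langle m,\tilde I\rangle$ satisfies
$$L\dot\sigma=-R\sigma+\langle m,\tilde u-\tilde V\rangle\ge-R\sigma-h-E.$$
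The function $\ell(t)=\sigma_0-A(t-T)/L$ has the same value at $T$ and satisfies $L\dot\ell\le-R\ell-h-E$ for $t\ge T$. By comparison, $\sigma\ge\ell$.

At the final time $\tilde V=0$, so (3) and (13) give
$$\begin{aligned}0\le W(T+\tau+\varepsilon)&=W(T)-E\int_T^{T+\tau}\sigma\,dt+O(\varepsilon)\\&\le W(T)-\tfrac12E\sigma_0\tau+O(\varepsilon).\end{aligned}$$
Letting $\varepsilon\to0$ proves (15). If $\sigma_0=0$, a single short ramp of $\tilde V$ to zero shows in the same way that $W(T)\ge0$. ∎

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent for an equilibrium of the DGU.

1. The DGU is passive at the equilibrium.
2. Every trajectory from it satisfies
$$W(T)\ge\tfrac L2|\tilde I(T)|^2.\tag{16}$$
3. Every trajectory from it satisfies $\int_0^T\langle\tilde u,\tilde I\rangle\,dt\le R\int_0^T|\tilde I|^2dt$.

*Proof:* Assume 1). Any trajectory has bounded voltage on $[0,T]$, so (15) holds for all large $E$, and $E\to\infty$ gives 2). Conversely, 2) implies 1) by (13). Statements 2) and 3) are equivalent by (14). ∎

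For an unconstrained VSI, $W\ge0$ suffices for passivity. Any finite limit adds the entire inductor energy to this requirement, and the size of $\mathcal U$ does not appear in (16).

### B. Load Steps in a Modular Islanded AC Microgrid

Consider a DGU in an ImG of arbitrary topology that is initially at equilibrium. Let $\mathcal N$ be the possibly empty set of lines at the DGU, oriented outward. From $t=0$ on, its local load draws the additional current $\delta a+(G\mathbf 1+BJ)\tilde V$, where $G\ge0$ and $B\in\mathbb R$. Thus
$$\tilde d=-\delta a-(G\mathbf 1+BJ)\tilde V-\sum_{l\in\mathcal N}\tilde I_l.\tag{17}$$
A current step has $G=B=0$. A change of load admittance from $Y_0$ to $Y=G\mathbf 1+BJ$ has $\delta a=(Y-Y_0)\bar V$. Define
$$\frac1{L_p}=\frac1L+\sum_{l\in\mathcal N}\frac1{L_l},\qquad\beta=B+\omega C,\qquad\frac1\Lambda=\frac1{L_p}+\frac{\beta^2}C.$$
Let $g$ be the voltage of a scalar parallel circuit with elements $C$, $G$, and $\Lambda$ after a unit current step:
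$$C\ddot g+G\dot g+g/\Lambda=0,\qquad g(0)=0,\quad\dot g(0)=1/C.$$
Let $t_1$ be the first zero of $\dot g$.

**Theorem 2.** Let the DGU satisfy Assumptions 1 and 2 and be passive at its initial equilibrium. Let all other nodes satisfy (3) along the response to (17). Then, for every $\delta>0$ and as long as the response exists,
$$p(t)\ge\delta\,g(t),\qquad0\le t\le t_1.\tag{18}$$
In particular, if $G=0$, then $p(t_1)\ge\delta\sqrt{\Lambda/C}$ at $t_1=\frac\pi2\sqrt{\Lambda C}$.

*Proof:* We first reduce the network to a single inequality. Sum the shifted energy balances of all lines (6), and use (3) at all other nodes. This gives
$$\int_0^t\Big\langle\tilde V,\sum_{l\in\mathcal N}\tilde I_l\Big\rangle\,ds\ge\sum_{l\in\mathcal N}\tfrac{L_l}2|\tilde I_l(t)|^2.$$
Let $i=\tilde I-\sum_{l\in\mathcal N}\tilde I_l$. Adding (16) and applying the Cauchy–Schwarz inequality yields
$$-\int_0^t\langle\tilde V,i\rangle\,ds\ge\tfrac{L_p}2|i(t)|^2.\tag{19}$$

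Next, we eliminate the axis orthogonal to the step. With $\tilde V=-pa-rJa$ and $i=i_1a+i_2Ja$, equations (5b) and (17) become
$$C\dot p+Gp=\delta-b,\qquad C\dot r+Gr=-\beta p-i_2,\tag{20}$$
where $b=i_1-\beta r$. The second equation gives
$$-\langle\tilde V,i\rangle=pi_1+ri_2=pb-Cr\dot r-Gr^2.$$
By (19) and Cauchy–Schwarz once more,
$$Q(t):=\int_0^tpb\,ds\ge\tfrac12\left(L_pi_1^2+Cr^2\right)\ge\tfrac\Lambda2b^2.$$
It follows that $\dot Q\le|p|\sqrt{2Q/\Lambda}$, and hence $\frac d{dt}\sqrt{2\Lambda Q+\eta}\le|p|$ for every $\eta>0$. Integrating and letting $\eta\to0$ gives
$$\Lambda|b(t)|\le\int_0^t|p|\,ds.\tag{21}$$

Finally, we compare $p$ with $g$. Since $C\dot p(0)=\delta$, we have $p>0$ for small $t>0$. Suppose that $p\ge0$ on $[0,t]$ with $t\le t_1$, and let $q(t)=\int_0^tp\,ds$. By (20) and (21), on this interval
$$C\ddot q+G\dot q+q/\Lambda=\delta+f,\qquad f=q/\Lambda-b\ge0,$$
with $q(0)=\dot q(0)=0$. Variation of constants, together with $\dot g\ge0$ on $[0,t_1]$, gives
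$$p(t)=\delta g(t)+\int_0^t\dot g(t-s)f(s)\,ds\ge\delta g(t).$$
As $g>0$ on $(0,t_1]$, the function $p$ cannot have a first zero there. This proves (18). For $G=0$ we have $g(t)=\sqrt{\Lambda/C}\,\sin(t/\sqrt{\Lambda C})$. ∎

**Remark 2.** A bound remains if passivity of the DGU is required only for $|\tilde V|\le E$. Using (15) in place of (16), Theorem 2 holds with $L$ replaced by $\theta L$, where
$$\theta=\frac{E}{E+h+RI_{\max}},$$
for as long as the response satisfies $|\tilde V|\le E$ and $|\tilde I|\le I_{\max}$.

### C. Steady-State Error under Overload

The smallest voltage error under overload points along the inward normal of $\mathcal U$. At the onset of saturation, EIP forces the error to be rotated away from this direction by the impedance angle $\varphi=\arctan(\omega L/R)$.

**Theorem 3.** Under Assumption 1, every EIP DGU has $\Gamma\ge|Z|/R$.

*Proof:* We may assume that $\Gamma<\infty$. Then each $w'\in\mathcal U$ belongs to an equilibrium with voltage $V^*$ and current $Z^{-1}(w'-V^*)$.

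Consider also an equilibrium with $w\notin\mathcal U$. Its error $e=\bar V-V^*$ is nonzero, and we write it as $e=-Z^\top n$. At any equilibrium, $\bar d=\omega CJ\bar V-\bar I$. Hence (4) reads $\langle-e,Z^{-1}(w-w')\rangle\ge0$, that is,
$$\langle n,w-w'\rangle\ge0\qquad\forall w'\in\mathcal U.\tag{22}$$

Take the largest disc in $\mathcal U$ centered at an interior point $u_0$. It has radius $\rho>0$ and touches the boundary at a point $u_b=u_0+\rho\nu$ with $|\nu|=1$. A supporting line of $\mathcal U$ at $u_b$ also supports the disc, so $\langle\nu,u-u_b\rangle\le0$ on $\mathcal U$.

Put $w=u_b+\delta\nu$, so that $\operatorname{dist}(w,\mathcal U)=\delta$. For small $\delta>0$ there is an equilibrium with this $w$. Choosing $w'=u_0+\rho n/|n|$ in (22) shows that the angle between $n$ and $\nu$ is at most
$$\psi=\arccos\frac{\rho}{\rho+\delta}.$$
Since $\bar u=w+e\in\mathcal U$, we also have $\delta\le\langle\nu,Z^\top n\rangle$. The matrix $Z^\top$ is a positive multiple of the rotation by $-\varphi$. Therefore, once $\psi\le\varphi$,
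$$\frac{|e|}{\delta}\ge\frac1{\cos(\varphi-\psi)}.\tag{23}$$
Letting $\delta\to0$ gives $\Gamma\ge1/\cos\varphi=|Z|/R$. ∎

### D. Exact Limits

We can now solve Problem 1.

**Theorem 4.** Fix a unit vector $a$ and a set point with $u^*$ in the interior of $\mathcal U$. Consider all controllers that satisfy Assumptions 1 and 2, have an equilibrium at the set point, and render the DGU (5) EIP. Over this class,
$$\inf\Sigma(a)=\sqrt{\frac{L}{C(1+\omega^2LC)}},\qquad\min\Gamma=\sqrt{1+\Big(\frac{\omega L}R\Big)^2}.$$
The first infimum is unchanged if the class is restricted to controllers that attain the second.

*Proof:* Theorem 2 with $\mathcal N=\emptyset$ and $G=B=0$ gives $\Sigma(a)\ge Z_*$. Theorem 3 gives $\Gamma\ge|Z|/R$. The impedances in part 2 of Proposition 2 are proper and PR, and they vanish at $s=0$. By Propositions 1 and 2, the resulting DGUs are EIP, have $\Gamma=|Z|/R$, and satisfy $\Sigma(a)\to Z_*$ as $\varepsilon\to0$. ∎

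Neither value depends on the size or shape of $\mathcal U$.

### E. Consequences for Anti-Windup Design

Call a controller *regular* if it has the form
$$\dot\chi=f(\chi,I,V),\qquad u=\kappa(\chi,I,V)\in\mathcal U,$$
where $\chi$ is finite-dimensional, $f$ and $\kappa$ are continuous, and Assumption 2 holds.

**Proposition 3.** If a DGU with a regular controller is passive at an equilibrium, then $\kappa(\bar\chi,\bar I,V)=\bar u$ for all $V\in\mathbb R^2$.

*Proof:* Put $\phi(b)=b-\kappa(\bar\chi,\bar I,\bar V+b)+\bar u$. Then $|\phi(b)-b|\le h$, and we must show that $\phi(b)=b$.

Let $e:[0,s_1]\to\mathbb R^2$ be Lipschitz with $e(0)=0$, and impose $\tilde V(t)=e(t/\varepsilon)$. On $[0,\varepsilon s_1]$, the states $\chi$ and $I$ move by $O(\varepsilon)$. By (5a) and continuity of $\kappa$,
$$\frac L\varepsilon\tilde I(\varepsilon s)\to-\Phi(s),\qquad\Phi(s)=\int_0^s\phi(e(s'))\,ds',$$
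uniformly as $\varepsilon\to0$. Multiplying (16) by $L/\varepsilon^2$ and passing to the limit gives
$$\int_0^{s_1}\langle e,\Phi\rangle\,ds\ge\tfrac12|\Phi(s_1)|^2.\tag{24}$$
By bounded convergence, (24) extends to piecewise constant $e$.

Taking $e=b$ on $[0,1]$ gives $\langle b,\phi(b)\rangle\ge|\phi(b)|^2$. Now take $e=-\lambda b$ for a time $1/\lambda$, followed by $e=b$ for a unit time. As $\lambda\to\infty$, we have $\phi(-\lambda b)/\lambda\to-b$, so the left side of (24) tends to
$$\tfrac12|b|^2-|b|^2+\tfrac12\langle b,\phi(b)\rangle.$$
Hence $\langle b,\phi(b)\rangle\ge|b|^2$. Adding the two inequalities yields $|\phi(b)-b|^2\le0$. ∎

Consider now a linear controller, written in deviations from the set point:
$$\dot\chi=A_c\chi+B_I\tilde I+B_V\tilde V,\qquad\tilde u=C_c\chi+D_I\tilde I+F\tilde V.\tag{25}$$
An *anti-windup extension* of (25) is a regular controller with an equilibrium at the set point from which it reproduces every response of the linear loop, until the linear input first leaves $\mathcal U$.

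**Theorem 5.** Let $u^*$ lie in the interior of $\mathcal U$, and let (25) make the unconstrained DGU passive at the set point. Then (25) has an anti-windup extension that renders the DGU EIP if and only if $F=0$.

*Proof:* Suppose that such an extension exists. Ramp $\tilde V$ from zero to a small vector $b$ in a short time $\varepsilon$. The linear input stays in $\mathcal U$, and its final value tends to $u^*+Fb$ as $\varepsilon\to0$. By Proposition 3, the final input of the extension tends to $u^*$. Thus $Fb=0$ for all small $b$.

Conversely, let $F=0$ and put $\zeta=\chi+LB_V\tilde I$. By (5a),
$$\dot\zeta=A_c\chi+B_I\tilde I+B_V(\tilde u-Z\tilde I).$$
Both $\chi$ and $\tilde u$ are linear functions of $(\zeta,\tilde I)$. Hence $\tilde u=(Z-Z_v(s))\tilde I$ for some proper rational matrix $Z_v$. The transfer matrix of the unconstrained DGU is
$$\left[sC\mathbf 1+\omega CJ+(sL\mathbf 1+Z_v(s))^{-1}\right]^{-1},$$
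and it is PR by hypothesis. Invert it, remove $sC\mathbf 1+\omega CJ$, invert again, and remove $sL\mathbf 1$. This shows that $Z_v$ is PR.

Controller (9) with this $Z_v$ is regular and renders the DGU EIP by Proposition 1. While the linear input stays in $\mathcal U$, the linear response solves (9) with $n=0$. By uniqueness, it is the response of (9). ∎

**Remark 3.** The port-Hamiltonian law of [1] has
$$F=\operatorname{Diag}(1-\nu_{11}-k_{I1}L,\ 1-\nu_{22}-k_{I2}L).$$
The gains simulated there give $F=-0.18\cdot\mathbf 1$. Neither clipping nor any other anti-windup extension keeps this DGU EIP. This is consistent with [1, Prop. 4], which concerns a constant input, and it does not imply that the simulated ImG is unstable.

## V. Numerical Example

We evaluate the bounds for the filter of [1], with $R=0.1\ \Omega$, $L=1.8$ mH, $C=25\ \mu$F, and $\omega=2\pi\cdot50$ rad/s. All values follow from closed-form expressions.

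As a reference, take the uncontrolled lossless filter ($\tilde u=0$, $R=0$). Its sag is
$$p(t)=\frac\delta C\int_0^t\cos\frac{s}{\sqrt{LC}}\,\cos\omega s\,ds\le\frac{\delta\sqrt{L/C}}{1-\omega^2LC}.$$

| Case (current step) | Peak sag per ampere |
|---|---|
| Any stand-alone EIP DGU (Theorem 2) | $\ge8.466\ \Omega$ |
| Proposition 2, part 3, with small $L_v$ | $\le8.486\ \Omega$ |
| Uncontrolled lossless filter | $\le8.524\ \Omega$ |
| Any EIP DGU joined to passive nodes by one 2.45 mH line | $\ge6.4\ \Omega$ |
| Stand-alone DGU, passive only within a window (Remark 2) | $\ge4.7\ \Omega$ |

The last row uses $E=1$ pu, $h=2.2$ pu, and $RI_{\max}=0.01$ pu, and it applies to responses that stay in this window.

For the stand-alone DGU, no EIP controller improves on the uncontrolled lossless filter by more than 0.7%. The direction-independent design in the second row is within 0.25% of the optimum.

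The optimal overload ratio is $\Gamma\approx5.74$. If $\mathcal U$ is a disc and the demanded VSI voltage exceeds its radius by 1%, then (23) shows that any resulting equilibrium of an EIP DGU with finite $\Gamma$ has a voltage error of at least 3.2% of that radius.

## VI. Conclusion

We determined the smallest load-step sag and the smallest overload ratio of an EIP DGU with bounded VSI voltage. Both depend only on the filter and the nominal frequency. Under a global EIP requirement, a smaller sag must therefore come from a different filter, since neither more voltage headroom nor a more elaborate controller lowers the bound. Requiring passivity only within a voltage window weakens the sag bound as stated in Remark 2.

The sag bound and Proposition 3 rely on the lossless capacitor of the model in [1], and the network version of the sag bound is not claimed to be sharp. The controllers that attain the limits use the exact filter impedance, and their damping becomes weak as they approach the optimum. Capacitor losses, parameter uncertainty, and a prescribed decay rate remain to be treated.
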